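# Limits of Exact-Fit ADMM for Low-Rank Plus Sparse Deep Image Priors Via the Geometry of the Network Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep image priors (DIP) are often combined with explicit regularizers through ADMM. Sun et al. recently did so for low-rank plus sparse dynamic MRI, and stated a descent property for an extrapolated ADMM (eADMM) with two nonconvex generators. We determine for which generators such a guarantee can hold. We assume real-valued images, exact network fits, and networks whose range is a closed cone.

Without extrapolation, convex ranges give convergence. In contrast, *every* nonconvex range of the sparse network fails: for each penalty, some fully sampled data and orthogonal sparsifying transform produce a two-cycle. If the range is also a finite union of polyhedral cones, as for two-layer ReLU networks, even approximate stationarity fails. One instance and one start then keep all iterates a fixed distance from all approximately stationary points, for every large constant or slowly varying penalty. The same trap occurs with the identity transform and one leaky ReLU neuron, on an open set of data for which the objective is strongly convex in the weight. Finally, any randomized algorithm that accesses the network only through exact fits needs, in the worst case, $e^{\Omega(n)}$ fits to approach stationarity on $n$ pixels.

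## 1 Introduction

Dynamic MRI recovers an image sequence from incomplete $k$-space data. A standard model writes the sequence as a low-rank background plus a sparse dynamic part [2]. When training data are scarce, an untrained network can serve as a further prior [3]. Sun et al. [1] combine these ideas by generating each component with its own network. Their eADMM alternates convex image updates with least-squares fits of the networks. They state that a Lyapunov function decreases along bounded runs, up to summable errors, and deduce that the increments of the image iterates are square summable.

Existing theory needs structure that this model lacks. ADMM with two quadratically coupled blocks converges on convex problems [4]. The classical nonconvex analyses need a smooth block [5, 6, 7]. For a smooth objective, projected gradient descent accumulates at stationary points over any closed set [8]. Recent results allow a nonsmooth regularizer, but require a manifold [9] or a uniformly prox-regular set [10]. However, the range of a network with a trainable linear output layer is a cone, and a uniformly prox-regular cone is convex.

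Several counterexamples are also known. Bauschke and Noll [11] and Li and Pong [5] give nonconvergent runs on particular nonconvex sets. The closest work is that of Lin et al. [10]. For particular prox-regular problems, they construct a two-cycle for every large penalty and a failure of asymptotic feasibility from a fixed start. Levin et al. [12] show that a different method can converge to a nonstationary singular point of the bounded-rank variety.

These examples leave three possible repairs of the guarantee in [1]: restrict the architecture, accept an error that vanishes as the penalty grows, or change the outer iteration. We give an obstruction to each, for real images and exact fits. Our contributions are as follows.

- **A dichotomy for architectures.** Every closed nonconvex cone, used as the range of the sparse network, admits two-cycles at every penalty, for suitable data and orthogonal transform. For two networks with a common closed range and linear output layers, the unextrapolated method therefore always converges exactly when that range is a subspace.

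- **An error that large penalties do not reduce.** Every nonconvex finite union of polyhedral cones admits one instance and one start, with zero multipliers, on which the stationarity error stays above a constant. This holds for all large, slowly varying penalties. A one-neuron example shows that the trap can survive perturbation of the data, the forward operator and the latent input.

- **A lower bound for all fit-based methods.** Exponentially many fits may be needed even when the problem has a single stationary point. The proof uses the standard device of a hidden random direction. Kornowski and Shamir [13] prove a related bound for unknown nonconvex functions and local oracles. Here the objective is convex and known, and the oracle is a global projection.

## 2 Preliminaries

### 2.1 The low-rank plus sparse model & the extrapolated ADMM algorithm

Image sequences are real Casorati matrices, identified with vectors in $\mathbb R^n$, and $\|\cdot\|$ is their Euclidean norm. Let $\mathcal C_L$ and $\mathcal C_S$ be the ranges of the two networks. The model of [1] minimizes

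$$\varphi(L,S)=\tfrac12\|Y-A(L+S)\|^2+\lambda_L\|L\|_*+\lambda_S\|WS\|_1\tag{1}$$

over $\mathcal C_L\times\mathcal C_S$. An *instance* consists of $A$, $Y$, an orthogonal $W$, and $\lambda_L,\lambda_S>0$. The case $A=I$ represents full sampling.

An exact fit returns any element of $\Pi_{\mathcal C}(P)$, the set of points of $\mathcal C$ nearest to the target $P$. With unscaled multipliers and $U^{-1}=U^0$, Algorithm 1 of [1] reads

$$\begin{aligned}
\bar U^k&=U^k+\beta(U^k-U^{k-1}),\\
V^{k+1}&=\arg\min_V\ \varphi(V,\bar U^k)+\tfrac{\rho_L}2\|V-L^k+\Lambda_L^k/\rho_L\|^2,\\
\bar V^{k+1}&=V^{k+1}+\alpha(V^{k+1}-V^k),\\
U^{k+1}&=\arg\min_U\ \varphi(\bar V^{k+1},U)+\tfrac{\rho_k}2\|U-S^k+\Lambda^k/\rho_k\|^2,\\
L^{k+1}&\in\Pi_{\mathcal C_L}(V^{k+1}+\Lambda_L^k/\rho_L),\qquad S^{k+1}\in\Pi_{\mathcal C_S}(U^{k+1}+\Lambda^k/\rho_k),\\
\Lambda_L^{k+1}&=\Lambda_L^k+\rho_L(V^{k+1}-L^{k+1}),\qquad \Lambda^{k+1}=\Lambda^k+\rho_k(U^{k+1}-S^{k+1}).
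\end{aligned}\tag{2}$$

In [1], $\rho_k$ is constant. We also allow schedules, and call one *$(\bar\rho,\epsilon)$-regular* if $\rho_k\ge\bar\rho$ and $|\rho_{k+1}/\rho_k-1|\le\epsilon$ for all $k$. All our counterexamples hold for every $\rho_L>0$ and all $\alpha,\beta\in[0,1]$.

### 2.2 Network ranges and stationarity

A cone is a nonempty set closed under nonnegative scaling. It need not be convex. Rescaling a linear output layer shows that the network range is a cone with $\mathcal C=-\mathcal C$. The range is closed exactly when every fit has a solution.

We call a cone *piecewise polyhedral* if it is a finite union of convex polyhedral cones. An example is the range of the two-layer network

$$v_0\mathbf 1+\sum_{j=1}^m v_j\,\sigma(Z\theta_j),$$

where $\sigma$ is a ReLU or leaky ReLU, $Z$ is the patch matrix of the latent input, and all $v_j,\theta_j$ are trained. Indeed, by homogeneity we may take $v_j=\pm1$ for $j\geq1$, and the output is then linear on each activation region. The two-layer DIP model of [14] also has a piecewise polyhedral range.

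The *slope* at a feasible point $X$ is

$$\operatorname{slope}(X)=\limsup_{X'\to X,\ X'\text{ feasible}}\frac{(\varphi(X)-\varphi(X'))_+}{\|X-X'\|},$$

and $X$ is *stationary* if its slope is zero. Since $\varphi$ is nonsmooth, we follow [15] and ask only for proximity to a point of small slope:

$$\mathcal R(X)=\inf_{X'\text{ feasible}}\max\{\|X-X'\|,\ \operatorname{slope}(X')\}.$$

We use three facts. The first is elementary, and the other two are classical [16].

- **(F1)** Let $K$ be a closed cone. If $\langle p,u\rangle>0$ for some $u\in K$, then $\Pi_K(p)$ consists of the points $\langle p,u\rangle u$, where $u$ maximizes $\langle p,u\rangle$ over the unit vectors of $K$. Otherwise $\Pi_K(p)=\{0\}$.
- **(F2, Bunt–Motzkin)** If a nonempty closed subset of $\mathbb R^n$ is not convex, some point has two nearest points in it.
- **(F3, Tietze–Nakajima)** A closed, connected, locally convex subset of $\mathbb R^n$ is convex. Here *locally convex* means that each point of the set is the center of a ball that meets the set in a convex set.

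## 3 Limits of eADMM

Proofs are deferred to Appendix A. Unless stated otherwise, we assume the following.

**Assumption 3.1.** The ranges $\mathcal C_L$ and $\mathcal C_S$ are closed cones, and the fits are exact.

### 3.1 Reduction to one block & a planar trap

Suppose $L^0=\Lambda_L^0=0$. The subdifferential of the nuclear norm at zero contains the Euclidean unit ball. Hence $V^{k+1}=L^{k+1}=\Lambda_L^{k+1}=0$ for as long as $\|A^\top(Y-A\bar U^k)\|\le\lambda_L$. Writing $\gamma_k=1/\rho_k$ and $\psi=\varphi(0,\cdot)$, the sparse block then follows

$$\begin{aligned}
U^{k+1}&=\operatorname{prox}_{\gamma_k\psi}(S^k-\gamma_k\Lambda^k),&P^{k+1}&=U^{k+1}+\gamma_k\Lambda^k,\\
S^{k+1}&\in\Pi_{\mathcal C_S}(P^{k+1}),&\Lambda^{k+1}&=(P^{k+1}-S^{k+1})/\gamma_k.
\end{aligned}\tag{3}$$

This holds for $k\ge1$, and also for $k=0$ if $V^0=0$. In our constructions, the iterates $U^k$ of (3) have a bound independent of $\lambda_L$ and of the admissible penalties. By induction, a large fixed $\lambda_L$ therefore makes the reduction valid for all $k$.

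We first study (3) on two rays in $\mathbb R^2$. Let $a,b$ be linearly independent unit vectors without zero entries, and let $\nu_a,\nu_b$ be their sign vectors. Put

$$c=\langle a,b\rangle,\quad \Delta=\nu_a-\nu_b,\quad s=-\frac{\langle\Delta,b\rangle}{1-c},\quad t=s+\langle\Delta,a+b\rangle .$$

Call $(a,b)$ *reflecting* if

$$\max\{0,ct\}<s<t,\quad \operatorname{sign}\big(s(2b-a)+\Delta\big)=\nu_b,\quad \operatorname{sign}(2ta-sb-\Delta)=\nu_a.\tag{4}$$

Call $(a,b)$ *symmetric* if $\Delta$ is a positive multiple of $a-b$. In that case $\Delta=s(a-b)$ and $t=s$, and the two vectors in (4) equal $sb$ and $sa$. Continuity gives a criterion:

$$\text{a pair close enough to a symmetric pair is reflecting if }\langle\Delta,a+b\rangle>0.\tag{5}$$

Finally, define $\bar y\in\mathbb R^2$ by $\langle\bar y,a\rangle=\|a\|_1$ and $\langle\bar y,b\rangle=\|b\|_1$.

**Lemma 3.2.** For every reflecting pair there are $\epsilon,C>0$, which also work for all nearby pairs, with the following property. Let $\mathcal C_S=\mathbb R_+a\cup\mathbb R_+b$ and

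$$\psi(u)=\tfrac12\langle u,Hu\rangle-\langle y,u\rangle+\|u\|_1,$$

where $H$ is symmetric, $\|H-I\|_{\rm op}\le\epsilon$, $\|y-\bar y\|\le\epsilon$ and $\eta:=\|a\|_1-\langle y,a\rangle>0$. Run (3) with a $(1/\epsilon,\epsilon)$-regular schedule from $S^0=ra$, where $\gamma_0(1+\|\Lambda^0\|)\le\epsilon r$. Then, for every $k$:

1. Either $\|S^{k+1}\|\le C\gamma_k$, or $S^{k+1}\in\mathbb R_+a$ and $\|S^{k+1}\|\le\|S^k\|-\eta\gamma_k$.
2. $\|U^{k+1}\|\le C\|S^k\|$.
3. If $r\le\epsilon$, then $P^{k+1}\in\mathbb R_+a+\mathbb R_+b$ and $\|P^{k+1}\|\le1$.

In words, the iterates slide down the ray $a$ and hop to the ray $b$ at distance about $s\gamma_k$ from the origin. The subgradient of the $\ell_1$ norm then changes, and the next fit sends them back to the ray $a$ at the larger distance $t\gamma_k$. This happens even if $\psi$ decreases along $b$.

The next lemma locates two suitable rays in every nonconvex piecewise polyhedral cone.

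**Lemma 3.3.** Let $\mathcal C$ be a nonconvex piecewise polyhedral cone. There are a subspace $E$, a point $S^\circ\in E$, a piecewise polyhedral cone $K\subset E^\perp$, and linearly independent unit vectors $a,b\in K$ such that:

1. $\mathcal C$ and $E+K$ coincide within distance $3$ of $S^\circ$.
2. Every unit vector $u\in K\setminus\{a,b\}$ satisfies $\langle a+b,u\rangle<1+\langle a,b\rangle$.

### 3.2 Theoretical nonconvergence analysis

We begin with arbitrary conic ranges.

**Theorem 3.4.** Let $\mathcal C_S$ be nonconvex and let $\rho_{\min}>0$. There are $C,\delta>0$ with the following property. For every constant penalty $\rho\ge\rho_{\min}$, there are an instance with $A=I$ and $\|Y\|,\lambda_L,\lambda_S\le C$, and a start, such that:

1. The run of (2) has period two, and every fit has a unique solution in image space.
2. For all $k$, we have $U^{k+1}\ne U^k$, $S^{k+1}\ne S^k$, $U^k\ne S^k$, $L^k=0$ and $\|S^k\|\le C/\rho$.
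3. If $\rho\ge C$, a unit vector $b\in\mathcal C_S$ satisfies $\varphi(0,\tau b)\le\varphi(0,0)-\delta\tau+\tau^2/2$ for all $\tau\ge0$.

Thus, as $\rho$ grows, the cycle shrinks onto a point whose slope is at least $\delta$.

**Corollary 3.5.** Let $\mathcal C_L=\mathcal C_S=\mathcal C$ and $\alpha=\beta=0$, and fix constant penalties. The following are equivalent:

- (a) $\mathcal C$ is convex.
- (b) For every instance and start, $(L^k,S^k)$ converges to a global minimizer of (1).
- (c) For every instance, every bounded run satisfies $U^{k+1}-U^k\to0$.

For a linear output layer, (a) means that $\mathcal C$ is a subspace. The implications from (a) use the standard convex argument. The new content is their converse.

**Remark 3.6.** Choose the network parameters in Theorem 3.4 periodically. The run then satisfies Assumptions 3.1 and 3.2 of [1]. Assumption 3.3 of [1] holds if $\alpha=\beta=0$, or if both penalties are large. Hence Lemmas 3.4 and 3.6 of [1] are false as stated. The descent proof omits the increase

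$$\rho_L\|V^{k+1}-L^{k+1}\|^2+\rho\|U^{k+1}-S^{k+1}\|^2$$

caused by the multiplier update. The critical-point corollary of [1] additionally assumes that several increments vanish. That assumption cannot be dropped, since every critical point of their Lyapunov function has $U=S$.

**Remark 3.7.** If $\mathcal C_S$ is a nonclosed cone with nonconvex closure, Theorem 3.4 applies to the closure. Some run in $\mathcal C_S$, with fits optimal up to summable errors, then converges to the cycle.

For piecewise polyhedral ranges, neither the instance nor the start needs to depend on the penalty. We can also exclude all nearby points of small slope.

**Theorem 3.8.** Let $\mathcal C_S$ be a nonconvex piecewise polyhedral cone. There are an instance with $A=I$, points $S^0,S^\circ\in\mathcal C_S$, and constants $\bar\rho,\epsilon,r,C>0$ with the following property. Start (2) from $V^0=L^0=0$, $U^0=S^0$ and zero multipliers. For every $(\bar\rho,\epsilon)$-regular schedule and every choice of exact fits,

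$$\mathcal R(L^k,S^k)\ge r\qquad\text{for all }k\ge0.$$

If also $\sum_k1/\rho_k=\infty$, then $\limsup_k\|S^k-S^\circ\|\le C\limsup_k1/\rho_k$. In particular, if such a schedule tends to infinity, $(L^k,S^k)$ converges to the nonstationary point $(0,S^\circ)$.

Abrupt penalty changes, restarts and other outer iterations are outside Theorem 3.8. To include them, call an algorithm *fit-based* if it knows $\varphi$ but learns about $\mathcal C_S$ only by submitting targets $P$ and receiving points of $\Pi_{\mathcal C_S}(P)$. Ties are broken lexicographically. The algorithm may be randomized and may use unlimited computation.

**Theorem 3.9.** Let $n=6d$ with $d\ge625$, and take $\mathcal C_L=\{0\}$, $A=W=I$ and $\lambda_S=1$. There are data $Y$ with entries in $[0,3]$ and a finite family of piecewise polyhedral cones with the following properties.

1. Each cone is the range of a ReLU network with $O(n)$ units, as its input varies. On each cone, (1) has exactly one stationary point.
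2. For every fit-based algorithm that makes at most $N$ fits and outputs $S$, some cone in the family gives
$$\Pr[\mathcal R(0,S)<1]\le(N+1)e^{-n/48}.$$

Without the $\ell_1$ term, the single fit $\Pi_{\mathcal C_S}(Y)$ solves each of these problems globally. The difficulty comes from combining the two priors.

## 4 A one-neuron example

In Theorem 3.8, the transform is adapted to the network. With a leaky ReLU output and $W=I$, the kinks of the network and of the regularizer coincide automatically. This makes the trap stable under perturbation.

Consider one frame with two pixels. Let $W=I$, $\lambda_S=1$ and

$$S(\theta)=\sigma(\theta z),\qquad \sigma(x)=\max\{x,\kappa x\},$$

where $\theta\in\mathbb R$ is the weight and $z\in\mathbb R^2$ is the latent input.

**Theorem 4.1.** For every $\kappa\in(0,1)$, there are $\epsilon,C>0$ and a nonempty open set of triples $(z,A,Y)\in\mathbb R^2\times\mathbb R^{2\times2}\times\mathbb R^2$ on which the following hold.

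1. The function $\theta\mapsto\varphi(0,S(\theta))$ is strongly convex, with minimizer $\theta^*>0$.
2. Fix any $\theta^0<0$ and any $V^0,U^0$, and take $L^0=0$ and zero multipliers. If $\lambda_L$ and $\bar\rho$ are large enough, then every $(\bar\rho,\epsilon)$-regular schedule gives $L^k=0$ and $\theta^{k+1}\le C/\rho_k$ for all $k$. For a constant penalty $\rho\ge\bar\rho$, we also have $\limsup_k|\theta^k|\le C/\rho$.

Thus, from any negative initial weight, large penalties hold the weight near $0$ and away from $\theta^*$. This occurs although the objective is strongly convex in $\theta$ and the activation may be arbitrarily close to linear.

## 5 Conclusion

For real images, exact fits and a common closed conic range, the unextrapolated method has a general convergence guarantee exactly when the range is convex. For nonconvex piecewise polyhedral ranges, large penalties do not restore even approximate stationarity. In the worst case, no outer iteration built on fits restores it efficiently. A general guarantee must therefore use further structure in the data and regularizer, or use more of the network than its fits. Appendix B discusses limitations.

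---

# Appendix

## A Proofs

### A.1 Proof of Lemma 3.2

Put $w_a=\bar y-\nu_a$ and $w_b=\bar y-\nu_b$. Then $w_b-w_a=\Delta$ and

$$\langle w_a,a\rangle=\langle w_b,b\rangle=0,\qquad \langle w_a,b\rangle=(1-c)s,\qquad \langle w_b,a\rangle=t-cs.\tag{6}$$

We first choose a small $\delta<\min\{s/4,(t-s)/6\}$, and then choose $\epsilon$ small compared with $\delta$. Implied constants depend only on $(a,b)$ and are locally uniform in that pair.

Write $x=S^k/\gamma_k$, $\tau=\|x\|$ and $\Lambda=\Lambda^k$. We show by induction that the state always has one of three types:

- **(I)** $x=\tau a$, $\ \tau\ge s-\delta$, $\ \|\Lambda-w_a\|\le\delta\tau$.
- **(II)** $x=\tau b$, $\ |\tau-s|\le2\delta$, $\ \|\Lambda-(sa+w_a-sb)\|\le2\delta$.
- **(III)** $x=\tau a$, $\ |\tau-t|\le3\delta$, $\ \|\Lambda-(sb+w_b-ta)\|\le3\delta$.

In each type, $\tau\ge s/2$. The initial state has type (I), because $\tau\ge(1+\|\Lambda^0\|)/\epsilon$.

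*The proximal step.* Let $(\nu,w)=(\nu_a,w_a)$ in types (I) and (III), and $(\nu,w)=(\nu_b,w_b)$ in type (II). Define

$$q=(I+\gamma_kH)^{-1}(x-\Lambda+y-\nu).$$

Up to an error $O(\delta\tau)$, the vector $q$ equals

$$\tau a,\qquad s(2b-a)+\Delta,\qquad 2ta-sb-\Delta$$

in the three respective types. By (4), $\operatorname{sign}q=\nu$ when $\delta$ is small. Thus $\gamma_kq$ satisfies the optimality condition of the proximal step, and $U^{k+1}=\gamma_kq$. Since $\|q\|=O(\tau)$, this gives item 2.

The scaled target $p=P^{k+1}/\gamma_k=q+\Lambda$ satisfies

$$p=x+w+e,\qquad e=y-\bar y-\gamma_kHq,\qquad \|e\|\le\epsilon+O(\|S^k\|)=O(\epsilon\tau).\tag{7}$$

*The fit in types (I) and (III).* By (6) and (7),

$$\langle p,a\rangle=\tau+O(\epsilon\tau)>0,\qquad \langle p,a-b\rangle=(1-c)(\tau-s)+O(\epsilon\tau).$$

By (F1), the fit selects a vector $u\in\{a,b\}$ that maximizes $\langle p,u\rangle$. The next state is

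$$x^+=(\gamma_k/\gamma_{k+1})\langle p,u\rangle u,\qquad \Lambda^+=p-\langle p,u\rangle u.$$

If $u=a$, then $\tau\ge s-O(\epsilon)$. Moreover, $\tau^+=\tau(1+O(\epsilon))$ and $\Lambda^+=w_a+O(\epsilon\tau)$. The next state has type (I).

If $u=b$, then $\tau\le s+O(\epsilon)$. Both types have $\tau\ge s-\delta$, so $p$ is within $\delta+O(\epsilon)$ of $sa+w_a$. Since $\langle sa+w_a,b\rangle=s$, the next state has type (II).

*The fit in type (II).* Here $p$ is within $2\delta+O(\epsilon)$ of $sb+w_b$. The inner products of this vector with $a$ and $b$ are $t$ and $s$. Since $t-s>6\delta$, the fit selects $a$, and the next state has type (III). This completes the induction.

*Item 1.* Whenever the ray changes, $\|p\|=O(1)$, so $\|S^{k+1}\|\le C\gamma_k$. Otherwise the iterate stays on the ray $a$. Since $q$ and $a$ then have the same signs,

$$\langle Hq,a\rangle\ge(\min_i|a_i|-\epsilon)\|q\|\ge0.$$

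Consequently, $\langle p,a\rangle=\tau-\eta-\gamma_k\langle Hq,a\rangle\le\tau-\eta$.

*Item 3.* If $r\le\epsilon$, item 1 gives $\|S^k\|=O(\epsilon)$. By (7), both $\|e\|$ and $\|P^{k+1}\|$ are then $O(\epsilon)$. From (6),

$$\tau a+w_a=\Big(\tau-s+\frac s{1+c}\Big)a+\frac s{1+c}\,b,\qquad sb+w_b=\frac{(t-cs)a+(s-ct)b}{1-c^2}.$$

For $\tau\ge s-\delta$, all four coefficients are bounded below by positive constants independent of $\delta$. The vector $p$ is within $O(\delta)$ of the first vector in types (I) and (III), and of the second in type (II). Hence $p\in\mathbb R_+a+\mathbb R_+b$. ∎

### A.2 Proof of Lemma 3.3

Near any $x\in\mathcal C$, the set $\mathcal C$ coincides with $x+T_x$. Here $T_x$ is the union of the cones $Q+\mathbb Rx$ over the polyhedral pieces $Q$ that contain $x$. Let $E_x$ be the largest subspace satisfying $T_x+E_x=T_x$. Then $x\in E_x$.

The cone $T_0=\mathcal C$ is nonconvex. Among the points $x$ with nonconvex $T_x$, choose one, $S^\circ$, for which $\dim E_x$ is largest. Write $T$ and $E$ for its cone and subspace, and put $K=T\cap E^\perp$. Then $T=E+K$, and $K$ is nonconvex. Replacing $S^\circ$ by a large positive multiple gives item 1. If $S^\circ=0$, item 1 already holds.

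Let $u\in K\setminus\{0\}$. For small $h>0$, the tangent cone of $T$ at $u$ is $T_{S^\circ+hu}$. It is invariant under $E+\mathbb Ru$, so it is convex by the choice of $S^\circ$. Therefore $K$ is locally convex at each of its nonzero points.

Call two unit vectors of $K$ a *bad pair* if the segment between them is not contained in $K$. Bad pairs exist, and they are never antipodal. Let $\ell$ be the infimum of their angles. Local convexity and compactness of the unit sphere give $\ell>0$, so $0<\ell<\pi$. Choose bad pairs $(a_j,b_j)$ converging to a pair $(a,b)$ at angle $\ell$.

Suppose a unit vector $u\in K\setminus\{a,b\}$ violates item 2. Its angle with $a+b$ is then at most $\ell/2$. By the spherical triangle inequality, its angle with $a$ is at most $\ell$, with equality only if $u=b$. The same argument applies with $a$ and $b$ exchanged. Thus, for large $j$, the angles from $u$ to $a_j$ and to $b_j$ are less than $\ell$. It follows that $K$ contains $[a_j,u]$ and $[u,b_j]$.

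The triangle with vertices $a_j,u,b_j$ avoids the origin, since its vertices have positive inner product with $a+b$. Its intersection with $K$ is therefore closed and locally convex. By (F3), the connected component containing the two segments is convex. It must contain $[a_j,b_j]$, which is a contradiction. ∎

### A.3 Proof of Theorem 3.4 and Remark 3.7

By (F2), some point $p_*$ has distinct nearest points $a,b$ in $\mathcal C_S$. By (F1), they have the same positive norm. After rescaling, they are unit vectors, and

$$\langle p_*,u\rangle\le1=\langle p_*,a\rangle=\langle p_*,b\rangle\qquad\text{for all unit }u\in\mathcal C_S.$$

In particular, $c=\langle a,b\rangle\in(-1,1)$.

*The orbit.* Put $\gamma=1/\rho$ and $m=\gamma/(2+\gamma)$. For a small $\delta>0$, define

$$\begin{aligned}
p_a&=(m+\delta)a+(1+3\delta)p_*,& x_a&=(1+m+4\delta)a,\\
p_b&=(m+\delta)b+p_*,& x_b&=(1+m+\delta)b.
\end{aligned}$$

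By (F1), $x_a$ and $x_b$ are the unique nearest points to $p_a$ and $p_b$. Set

$$\begin{aligned}
\Lambda_a&=p_a-x_a,& q_a&=p_b-\Lambda_a,& w_a&=p_b-x_a+\gamma q_a,\\
\Lambda_b&=p_b-x_b,& q_b&=p_a-\Lambda_b,& w_b&=p_a-x_b+\gamma q_b.
\end{aligned}$$

At $\delta=0$, these formulas give

$$q_a=a+mb,\quad q_b=b+ma,\quad \Lambda_b-\Lambda_a=a-b,\quad w_b-w_a=a-b.\tag{8}$$

*The instance.* Choose an orthogonal $W_0$ whose first row is $(a-b)/\|a-b\|$ and whose other rows have positive inner product with $a+b$. This is possible because $a+b$ is nonzero and orthogonal to $a-b$. At $\delta=0$, the vector $W_0q_a$ has signs $(+,+,\dots,+)$, while $W_0q_b$ and $W_0b$ have signs $(-,+,\dots,+)$.

These signs are strict, uniformly for $\gamma\in[0,1/\rho_{\min}]$. Hence we can fix one small $\delta>0$ such that, for every such $\gamma$, a small rotation $W$ of $W_0$ preserves the signs and has first row $(w_b-w_a)/\|w_b-w_a\|$. Define

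$$\lambda_S=\tfrac12\|w_b-w_a\|,\qquad \xi_a=\lambda_SW^\top(1,1,\dots,1)^\top,\qquad \xi_b=\lambda_SW^\top(-1,1,\dots,1)^\top.$$

Then $\xi_a-\xi_b=w_b-w_a$, so we may put $Y=w_a+\xi_a=w_b+\xi_b$.

*Verification.* Suppose $(S^k,\Lambda^k)=(\gamma x_a,\Lambda_a)$. The gradient of $\lambda_S\|W\cdot\|_1$ at $\gamma q_a$ is $\xi_a$, and

$$\gamma q_a-Y+\xi_a+(q_a-x_a+\Lambda_a)=\gamma q_a-w_a+p_b-x_a=0.$$

Hence $U^{k+1}=\gamma q_a$, $P^{k+1}=\gamma p_b$ and $(S^{k+1},\Lambda^{k+1})=(\gamma x_b,\Lambda_b)$. The same calculation with the subscripts exchanged returns to the first state.

Start from $(U^0,S^0,\Lambda^0)=(\gamma q_b,\gamma x_a,\Lambda_a)$, with all low-rank variables equal to zero. The constructed vectors are bounded uniformly in $\gamma$, so a fixed $\lambda_L$ justifies the reduction to (3). Items 1 and 2 follow, where (8) and the smallness of $\delta$ give the required inequalities.

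The signs of $Wb$ give

$$\varphi(0,\tau b)-\varphi(0,0)=\tfrac12\tau^2-\tau\langle w_b,b\rangle\qquad(\tau\ge0).$$

At $\gamma=0$, we have $\langle w_b,b\rangle=(2+c)\delta>\delta$. Continuity in $\gamma$ proves item 3. ∎

For Remark 3.7, choose points of $\mathcal C_S$ that differ from the cycle values $S^k$ by $\gamma e_k$, where $\sum_k\|e_k\|$ is small. Start from the multiplier of the cycle. While the strict signs persist, the multiplier error $d_k$ satisfies

$$d_{k+1}=\frac{\gamma d_k+e_k}{1+\gamma}-e_{k+1}.$$

Thus $d_k$ stays small, the signs persist, and $\sum_k\|d_k\|<\infty$. The errors in the fit targets are then summable. So are the excess fit losses, because squared distance is Lipschitz on bounded sets.

### A.4 Proof of Corollary 3.5

If (a) fails, Theorem 3.4 contradicts both (b) and (c). Suppose (a) holds. We use the usual monotonicity argument; compare [4].

Write $D_L=\Lambda_L/\rho_L$ and $D_S=\Lambda/\rho$. By coercivity, (1) has a minimizer $(L^*,S^*)$. Since $\varphi$ is finite and convex, there are normals $D_L^*,D_S^*$ to $\mathcal C$ at $L^*,S^*$ with $-(\rho_LD_L^*,\rho D_S^*)\in\partial\varphi(L^*,S^*)$. Put

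$$v^k=V^k-L^*,\quad u^k=U^k-S^*,\quad l^k=L^k-L^*,\quad d^k=D_L^k-D_L^*,\quad z_L^k=l^k+d^k,$$

and define $z_S^k$ analogously. Since $z_L^{k+1}=v^{k+1}+d^k$,

$$\|z_L^k\|^2-\|z_L^{k+1}\|^2-\|z_L^{k+1}-z_L^k\|^2=2\langle l^k,d^k\rangle+2\langle l^k-d^k-v^{k+1},v^{k+1}\rangle.$$

For $k\ge1$, the first term on the right is nonnegative by monotonicity of the normal cone. By the optimality condition for $V^{k+1}$, the second is at least $\frac2{\rho_L}\langle A(v^{k+1}+u^k),Av^{k+1}\rangle$. The sparse block has the corresponding lower bound $\frac2\rho\langle A(v^{k+1}+u^{k+1}),Au^{k+1}\rangle$. Completing squares gives

$$2\langle A(v^{k+1}+u^k),Av^{k+1}\rangle+2\langle A(v^{k+1}+u^{k+1}),Au^{k+1}\rangle\ge\|Au^{k+1}\|^2-\|Au^k\|^2.$$

Therefore $\mathcal E_k=\rho_L\|z_L^k\|^2+\rho\|z_S^k\|^2+\|Au^k\|^2$ satisfies

$$\mathcal E_k-\mathcal E_{k+1}\ge\rho_L\|z_L^{k+1}-z_L^k\|^2+\rho\|z_S^{k+1}-z_S^k\|^2.$$

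We have $L^k=\Pi_{\mathcal C}(L^k+D_L^k)$ and $V^{k+1}-L^k=z_L^{k+1}-z_L^k$, and likewise for the sparse block. Convex projection is nonexpansive, so all iterates are bounded and all increments vanish. This proves (c). Every cluster point satisfies the optimality conditions. Centering $\mathcal E_k$ at a cluster point gives $\mathcal E_k\to0$, which proves (b). ∎

### A.5 Proof of Theorem 3.8

Take $E,S^\circ,K,a,b$ from Lemma 3.3. Let $2\omega$ be the angle between $a$ and $b$, and let $c=\cos2\omega$.

*Step 1: the fits are planar.* A nonzero $P\in\mathbb R_+a+\mathbb R_+b$ is a nonnegative combination of $a+b$ and one of $a,b$, say $a$. By Lemma 3.3, $\langle P,u\rangle<\langle P,a\rangle$ for every unit $u\in K\setminus\{a,b\}$. If $\|P\|\le1$, the nearest points to $S^\circ+P$ lie within distance $2$ of $S^\circ$. Thus (F1) gives

$$\Pi_{\mathcal C_S}(S^\circ+P)=S^\circ+\Pi_{\mathbb R_+a\cup\mathbb R_+b}(P).\tag{9}$$

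*Step 2: the instance.* For a small $\delta\ge0$, choose orthonormal coordinates on $\operatorname{span}(a,b)$ in which

$$a=(\sin(\omega+\delta),\cos(\omega+\delta)),\qquad b=(-\sin(\omega-\delta),\cos(\omega-\delta)).$$

Here $\Delta=(2,0)$. The pair is symmetric at $\delta=0$, and $\langle\Delta,a+b\rangle=4\cos\omega\sin\delta$. By (5), it is reflecting for small $\delta>0$.

Complete the two coordinate vectors to an orthonormal basis of $E^\perp$, using vectors independent of $\delta$. Append an orthonormal basis of $E$ that contains $e^\circ=S^\circ/\|S^\circ\|$ if $S^\circ\ne0$. If $S^\circ=0$, put $e^\circ=0$. These basis vectors are the rows of $W$. Set

$$\lambda_S=1,\qquad y=\bar y+\eta\,\frac{b-a}{1-c},\qquad Y=S^\circ+e^\circ+y,$$

where planar vectors are regarded as elements of $\operatorname{span}(a,b)$. The sublinear function $g(u)=\|Wu\|_1-\langle y,u\rangle$ on $E^\perp$ satisfies $g(a)=\eta$ and $g(b)=-\eta$.

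*Step 3: descent directions.* We claim that, for all small $\delta,\eta>0$, each $u\in K$ has a unit direction $h$ along which a short segment stays in $K$ and $g'(u;h)\le-\eta/2$.

Let $\Sigma$ be the set of unit vectors of $K$. Since $K$ has finitely many closed pieces, $a$ has an open neighborhood $\mathcal N_a$ in $\Sigma$ such that every piece meeting $\mathcal N_a$ contains $a$. We may also assume $\langle a,u\rangle\ge1/2$ on $\mathcal N_a$. Choose $\mathcal N_b$ in the same way.

If $u=0$ or $u/\|u\|\in\mathcal N_b$, take $h=b$. One convex piece contains both $u$ and $b$, and sublinearity gives $g'(u;b)\le g(b)=-\eta$.

Otherwise take $h=-u/\|u\|$. It suffices to prove $g\ge\eta/2$ on $\Sigma\setminus\mathcal N_b$.

First let $u\in\mathcal N_a$. In a piece containing $u$ and $a$, the nearest point to $a+b$ is $(1+c)a$. The residual $b-ca$ lies in the polar cone of that piece, so $\langle b-ca,u\rangle\le0$. From (6),

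$$\nu_a-y=\eta a-\Big(\frac s{1+c}+\frac\eta{1-c}\Big)(b-ca).$$

Therefore $g(u)\ge\langle\nu_a-y,u\rangle\ge\eta/2$.

It remains to treat the compact set $\Sigma\setminus(\mathcal N_a\cup\mathcal N_b)$. At $\delta=\eta=0$, we have $y=(0,1+\tan\omega)$. By Lemma 3.3, the second coordinate $u_2$ of $Wu$ is less than $\cos\omega$ on this set. Hence

$$g(u)\ge\sqrt{1-u_2^2}+|u_2|-(1+\tan\omega)u_2>0.$$

By compactness, a positive lower bound persists for all small $\delta$ and $\eta$. This proves the claim.

Now let $(L,S)$ be feasible and within $\eta/8$ of $(0,S^\circ)$. Write $S=S^\circ+v+u$ with $v\in E$ and $u\in K$. The norm $\|W\cdot\|_1$ splits over $E\oplus E^\perp$, so

$$\varphi'\big((L,S);(0,h)\big)=\langle L+u,h\rangle+g'(u;h)\le\frac\eta4-\frac\eta2.$$

Consequently,

$$\operatorname{slope}\ge\eta/4\quad\text{at all feasible points within }\eta/8\text{ of }(0,S^\circ).\tag{10}$$

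*Step 4: the run.* Fix a small $\delta>0$ and take $\epsilon,C$ from Lemma 3.2. Then fix a small $\eta>0$ such that $\|y-\bar y\|\le\epsilon$ and $r:=\eta/16\le\epsilon$. Put

$$S^0=S^\circ+ra,\qquad \bar\rho=\max\{1/\epsilon,\ 1/(\epsilon r),\ C/r\}.$$

The proximal step of (3) is separable in the coordinates of $W$. Suppose $S^k-S^\circ$ and $\Lambda^k$ lie in $\operatorname{span}(a,b)$. By the choice of $Y$, the component of $U^{k+1}$ in $E$ is $S^\circ$, and its other coordinates outside the plane vanish. In the plane, the step is that of Lemma 3.2 with $H=I$. Item 3 of that lemma and (9) show that the fit is also the planar fit.

By induction, $S^k-S^\circ$ is a run covered by Lemma 3.2. Hence

$$\|S^{k+1}-S^\circ\|\le\max\{\|S^k-S^\circ\|-\eta\gamma_k,\ C\gamma_k\}.\tag{11}$$

In particular, $\|S^k-S^\circ\|\le r$ for all $k$. Item 2 bounds $U^k$, so a fixed $\lambda_L$ justifies the reduction. Now (10) gives $\mathcal R(0,S^k)\ge r$. If $\sum_k\gamma_k=\infty$, then (11) also gives the stated limit superior. ∎

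### A.6 Proof of Theorem 3.9

Split the coordinates into blocks of sizes $d$, $4d$ and $d$. Let $e_0,e_1$ be the normalized indicator vectors of the first two blocks. Write $p'$ for the part of a vector $p$ in the third block. For $\xi\in\{\pm d^{-1/2}\}^d$, placed in that block, define

$$\mathcal C_0=\{|v_1|e_0+v_1e_1+v':v_1\in\mathbb R,\ v'\in\mathbb R^d\},\qquad b_\xi=\tfrac35e_0+\tfrac45\xi,\qquad \mathcal C_\xi=\mathcal C_0\cup\mathbb R_+b_\xi.$$

Take $Y=\frac83\sqrt d\,e_0$.

*The network.* Let $G_0(v)$, with $v=(v_1,v')$, be the displayed parametrization of $\mathcal C_0$. Let $\operatorname{soft}_\tau$ denote soft thresholding at level $\tau$. Then $\mathcal C_\xi$ is the range of

$$(v,\theta)\mapsto G_0(\operatorname{soft}_{\theta_+}(v))+(\theta-\|v\|_1)_+\,b_\xi,$$

because the first term vanishes whenever the second does not. This map uses $O(d)$ ReLU units.

*The stationary point.* Put $g(u)=\|u\|_1-\langle Y,u\rangle$, so that $\psi(u)=\frac12\|u\|^2+g(u)+\psi(0)$. On $\mathcal C_0$,

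$$g(u)=\tfrac13\sqrt d\,|v_1|+\|v'\|_1\ge\|u\|.$$

Moving toward the origin shows that the slope is at least $1$ on $\mathcal C_0\setminus\{0\}$. Also $g(b_\xi)=-\sqrt d/5$, so the slope at $\tau b_\xi$ is at least $|\tau-\sqrt d/5|$ for $\tau\ge0$. The global minimizer $S_\xi=\frac{\sqrt d}5b_\xi$ is therefore the only stationary point. Moreover, $\mathcal R(0,S)<1$ implies $\|S-S_\xi\|<2$.

Call $p$ *informative* if $\langle p',\xi\rangle>\|p'\|/2$. The third block of $S_\xi$ is $\frac4{25}\sqrt d\,\xi$, whose norm is at least $4$. Thus every output with $\mathcal R(0,S)<1$ is informative.

*Uninformative targets reveal nothing.* Let $M(p)$ be the maximum of $\langle p,u\rangle$ over $u\in\mathcal C_0$ with $\|u\|\le1$. Then

$$M(p)^2\ge\tfrac12\langle p,e_0\rangle_+^2+\|p'\|^2.$$

If $p$ is not informative, the Cauchy–Schwarz inequality gives

$$\langle p,b_\xi\rangle\le\tfrac35\langle p,e_0\rangle_++\tfrac25\|p'\|\le\sqrt{22/25}\;M(p).$$

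By (F1), $\Pi_{\mathcal C_\xi}(p)=\Pi_{\mathcal C_0}(p)$.

Fix the random seed of the algorithm and run it with the oracle for $\mathcal C_0$. Its targets and its output form at most $N+1$ vectors that do not depend on $\xi$. For uniformly random $\xi$, Hoeffding's inequality shows that each is informative with probability at most $e^{-d/8}$. If none is informative, the run on $\mathcal C_\xi$ is identical and its output fails. A union bound and averaging over the seed bound the success probability by $(N+1)e^{-d/8}$. Some fixed $\xi$ satisfies the same bound. ∎

### A.7 Proof of Theorem 4.1

The range consists of the rays through $a=\sigma(-z)/\|\sigma(-z)\|$ and $b=\sigma(z)/\|\sigma(z)\|$. For $z=(-1,\zeta)$ with $\zeta>0$,

$$a\propto(1,-\kappa\zeta),\qquad b\propto(-\kappa,\zeta),\qquad \Delta=(2,-2).$$

The vectors are independent because $\kappa<1$, and the pair is symmetric at $\zeta=1$. Moreover,

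$$\langle\Delta,a+b\rangle=2\big(f(\kappa\zeta)-f(\kappa/\zeta)\big),\qquad f(x)=\frac{1+x}{\sqrt{1+x^2}}.$$

The function $f$ is strictly increasing on $(0,1)$. By (5), the pair is reflecting for a fixed $\zeta$ slightly above $1$. Take $\epsilon,C$ from Lemma 3.2, valid for $z$ in a small open ball around $(-1,\zeta)$.

Put $H=A^\top A$, $y=A^\top Y$, $\eta_a=\|a\|_1-\langle y,a\rangle$ and $\eta_b=\langle y,b\rangle-\|b\|_1$. Consider the triples with $z$ in this ball and

$$\|H-I\|_{\rm op}<\epsilon,\qquad \|y-\bar y\|<\epsilon,\qquad \eta_a\|\sigma(-z)\|>\eta_b\|\sigma(z)\|>0.$$

They form an open set. It is nonempty because $a,b$ are independent, so small changes of $y$ from $\bar y$ prescribe $\eta_a$ and $\eta_b$ freely.

On each half-line, $\theta\mapsto\varphi(0,S(\theta))$ is a strictly convex quadratic. Its left and right derivatives at zero are $-\eta_a\|\sigma(-z)\|$ and $-\eta_b\|\sigma(z)\|$. The first is smaller than the second, and both are negative. This proves item 1.

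For item 2, take $\lambda_L$ large enough that $V^1=0$. The first sparse update uses the data $Y+\alpha AV^0$, which are bounded independently of the penalties. Hence $U^1=S^0+O(\gamma_0)$. For large $\bar\rho$, it follows that $S^1\in\mathbb R_+a$, $S^1=S^0+O(\gamma_0)$ and $\Lambda^1=O(1)$.

Lemma 3.2 therefore applies from $k=1$. Its items 1 and 2 bound $U^k$ independently of $\lambda_L$ and the schedule, which justifies the reduction for large $\lambda_L$. By item 1, each $S^{k+1}$ lies on the ray $a$, where $\theta\le0$, or has norm at most $C\gamma_k$. For a constant penalty, item 1 also gives $\limsup_k\|S^k\|\le C/\rho$. Since $|\theta|$ is comparable to $\|S(\theta)\|$, both claims follow after enlarging $C$. ∎

## B Limitations

The results concern global fits, as written in Algorithm 1 of [1]. The experiments in [1] use a few warm-started Adam steps, which need not make the jumps between rays that drive our trap. We make no claim about that implementation or its reported image quality.

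We treat real-valued images and hold the low-rank block at zero. In Theorems 3.4 and 3.8, the transform depends on the range. In Theorem 3.4, the instance and start also depend on the penalty, and we do not prove that the cycle is attracting. Whether Theorem 3.8 extends to all closed nonconvex cones remains open.

Stationarity here means that the objective has no first-order descent within the network range. Theorem 3.8 does not exclude convergence to points that satisfy only a weaker condition stated with limiting normal cones. Finally, Theorem 3.9 does not apply to algorithms that inspect the network weights or differentiate through the network.
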